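# A Short Proof of the Soft Hypertree Width Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzinger, Okulmus, Pichler, Selzer and Gottlob introduced soft hypertree width (*shw*) and its iterates *shw*ⁱ, using candidate tree decompositions in component normal form. They showed that these measures descend from hypertree width (*hw*) to generalised hypertree width (*ghw*), and that width at most *k* can be recognised in polynomial time for fixed *i* and *k*. We give a short proof from first principles. The edges of a hypergraph generate a topology on its vertices, and replacing each bag of a tree decomposition by its interior gives another tree decomposition. For *k* ≥ 2, the iteration produces exactly the open sets that lie in one connected component and are covered by *k* edges. It follows that the hierarchy reaches *ghw* by level 2⌈log₂ *r*⌉, where *r* is the maximum edge size. We also give an elementary family of hypergraphs on which *hw* − *shw* is unbounded, which answers a question from the same paper.

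## 1 Introduction

Conjunctive queries can be evaluated in polynomial time when their hypergraphs have bounded hypertree width $hw$, or just bounded generalised hypertree width $ghw$. The two measures differ in the cost of finding a decomposition. For fixed $k$, testing $hw\le k$ is tractable [9], whereas testing $ghw\le k$ is NP-complete already for $k=2$ [8, 11]. This has prompted a search for tractable measures between the two, among them spread cuts [6] and component hypertree decompositions [11].

Lanzinger et al. [13] obtained a whole sequence $shw=shw^0,shw^1,\dots$ of such measures, with limit $shw^\infty$. Each is defined by a list of permitted bags, and each list is derived from the previous one by intersections and unions. As in [13], decompositions over these lists are required to be in component normal form; Sections 2–5 give all definitions. We prove their main result in the following, slightly stronger, form.

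**Theorem 1.**

**(a)** *For every hypergraph $H$ and every $i\ge0$,*
$$ghw(H)=shw^\infty(H)\le shw^{i+1}(H)\le shw^i(H)\le shw(H)\le hw(H).$$
*If all edges have at most $r$ vertices, then $shw^i(H)=ghw(H)$ for all $i\ge 2\lceil\log_2 r\rceil$.*

**(b)** *For fixed $i\ge 0$ and $k\ge1$, deciding $shw^i(H)\le k$ is in LogCFL. If the answer is yes, a witnessing decomposition can be computed in polynomial time.*

**(c)** *For every $n\ge1$ there is a hypergraph $H_n$ with $shw(H_n)\le 3n+1$ and $hw(H_n)\ge4n$.*

This contains Theorems 1, 2, 5, 7 and 9 of [13]. The proofs there draw on several earlier developments:

- The bound $shw\le hw$ uses the normal form theorem of [7].
- Tractability uses the algorithms of [8, 9].
- The equality $shw^\infty=ghw$ uses a lemma of [8] that describes bags through paths in a decomposition, followed by an induction along these paths. A separate analysis of set expressions shows that the lists stabilise.
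- The separations from $hw$ use lower bounds from [1, 2].

We need none of these results. Apart from elementary facts about tree decompositions, we use only theorems of Reingold and Ruzzo, and these only for membership in LogCFL. The results of [13] on constrained decompositions and games are a separate topic and are not treated here.

**Contributions.**

- We prove $shw^\infty=ghw$ by taking the interior of every bag, an operation that ignores the shape of the tree. For $k\ge2$, the argument also identifies the limit list. It is reached after $2\lceil\log_2 r\rceil$ rounds, compared with $3\max(|V(H)|,|E(H)|)$ in [13].
- We use one local description of the normal form for three purposes: the algorithm, the bound $shw\le hw$, and putting the limit decomposition into normal form. The arguments are compact versions of known ones, credited below.
- We replace both separating constructions by one family with a direct proof. It gives an unbounded gap between $shw^0$ and $hw$. In [13] this was shown for $shw^1$ and left open for $shw^0$.

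**Structure.** Section 2 fixes notation and Section 3 treats candidate tree decompositions. Section 4 deals with $shw$ and proves Theorem 1(c). Section 5 deals with the iterates and completes parts (a) and (b).

## 2 Preliminaries

A *hypergraph* $H=(V,E)$ has a finite non-empty vertex set and non-empty edges, and every vertex lies in an edge. Two distinct vertices are *adjacent* if they share an edge. Connectivity and cliques refer to this adjacency relation. A *component of* $U\subseteq V$ is a maximal non-empty connected subset of $U$. We do not assume that $V$ is connected.

For $D\subseteq V$, let $N[D]$ be the union of all edges meeting $D$, and let $N(D)=N[D]\setminus D$. A non-empty connected set $D$ is a component of $V\setminus S$ exactly if $D\cap S=\emptyset$ and $N(D)\subseteq S$. In [13], an *$[S]$-component* is the set $C$ of edges meeting such a $D$, so that $\bigcup C=N[D]$. We state all definitions in terms of $D$.

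A *tree decomposition* (TD) $(T,B)$ consists of a finite rooted tree and *bags* $B(u)\subseteq V$, subject to two conditions. Every edge is contained in a bag, and the nodes whose bags contain any given vertex form a subtree (*connectedness*). As is well known, every clique is then contained in a bag. We write $T_u$ for the subtree rooted at $u$ and $B(T_u)$ for the union of its bags.

A *generalised hypertree decomposition* (GHD) of width at most $k$ adds sets $\lambda(u)$ of at most $k$ edges with $B(u)\subseteq\bigcup\lambda(u)$. It is a *hypertree decomposition* (HD) if every node satisfies the *special condition*
$$B(T_u)\cap\textstyle\bigcup\lambda(u)\subseteq B(u).$$
The least possible widths are $ghw(H)$ and $hw(H)$. Any of these decompositions can be given a new root with empty bag and empty $\lambda$-label.

Let $W(u)$ be the set of vertices that occur only in bags of $T_u$. Thus $W(u)=V$ at the root, and $W(c)=B(T_c)\setminus B(u)$ for a child $c$ of $u$. We use two standard facts.

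- **(W1)** If $c$ is a child of $u$, then $N(W(c))\subseteq B(u)\cap B(c)$.
- **(W2)** The set $W(u)\setminus B(u)$ is the union of the sets $W(c)$ over the children $c$ of $u$. These sets are pairwise disjoint and non-adjacent.

For (W1), an edge meeting $W(c)$ lies in a bag of $T_c$. A vertex of $N(W(c))$ therefore occurs both inside and outside $T_c$, and connectedness applies. Fact (W2) follows from connectedness and (W1).

## 3 Candidate Tree Decompositions

**Definition 1** ([8, 13]). A TD is in *component normal form* (CompNF) if, for every node $u$ and child $c$, exactly one component $D$ of $V\setminus B(u)$ satisfies
$$B(T_c)=N[D]\cup(B(u)\cap B(c)).$$
A *candidate tree decomposition* (CTD) for $\mathbf S\subseteq2^V$ is a CompNF TD whose bags all belong to $\mathbf S$.

Removing $B(u)$ from both sides of the equation gives $D=W(c)$. Together with (W1), this shows that *a TD is in CompNF if and only if $W(c)$ is non-empty and connected for every non-root node $c$.* This property and the TD conditions can all be checked locally.

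**Lemma 2.** *A finite rooted tree with bags $B(u)\subseteq V$ is a CompNF TD if and only if its nodes can be given* regions *$R(u)\subseteq V$, with region $V$ at the root, such that for every node $u$:*

- **(R1)** *the regions of the children of $u$ are the components of $R(u)\setminus B(u)$, each taken once;*
- **(R2)** *$N(R(c))\subseteq B(c)\subseteq B(u)\cup R(c)$ for every child $c$ of $u$.*

*Proof.* In a CompNF TD, the choice $R=W$ works by (W1) and (W2).

Conversely, suppose that regions are given, and let $v\in V$. By (R1), the nodes whose regions contain $v$ form a path starting at the root. Its last node $t_v$ is the only node that has $v$ in both its region and its bag. By (R2), any other node with $v$ in its bag has a parent with $v$ in its bag. So the nodes whose bags contain $v$ form a subtree with top node $t_v$. In particular,
$$v\in W(u)\iff t_v\in T_u\iff v\in R(u).$$
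Hence $W(c)=R(c)$ is non-empty and connected for every non-root $c$.

Given an edge $e$, take a deepest node $u$ whose region meets $e$. Then $e\subseteq R(u)\cup N(R(u))$. By (R1), $e$ misses $R(u)\setminus B(u)$. Moreover, $N(R(u))\subseteq B(u)$, by (R2) or because $u$ is the root. So $e\subseteq B(u)$. ∎

The next lemma is a form of the usual normalisation by splitting subtrees into components; compare [4, 7, 9].

**Lemma 3.** *Let $(T,B)$ be a TD with empty root bag. Then $H$ has a CompNF TD with empty root bag in which every other bag has the form $B(c)\cap N[D]$, where $c$ is a non-root node of $T$ and $D$ is a component of $W(c)$.*

*Proof.* The new nodes are these pairs $(c,D)$, together with $(t,V)$ for the root $t$ of $T$. Give $(u,D)$ the region $D$ and the bag $B(u)\cap N[D]$. Its children are the pairs $(c,D')$ with $c$ a child of $u$ and $D'\subseteq D$. Since $W(c)\subseteq W(u)$, this defines a tree.

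By (W2), these sets $D'$ are the components of $D\setminus B(u)$, which is (R1). By (W1), $N(D')\subseteq N(W(c))\subseteq B(u)\cap B(c)$. Therefore
$$N(D')\subseteq B(c)\cap N[D']\subseteq (B(u)\cap N[D])\cup D',$$
which is (R2). Now apply Lemma 2. ∎

Lemma 2 also gives the dynamic programme over blocks from [5, 8] and the alternating algorithm from [9]. For the latter we use two facts. Undirected reachability is decidable in logarithmic space [14]. The class LogCFL, which is closed under logspace reductions, consists of the languages accepted by alternating logspace machines with accepting computation trees of polynomial size [15].

**Lemma 4.** *Given $H$ and a list $\mathbf S$, deciding whether there is a CTD for $\mathbf S$ is in LogCFL. If there is one, it can be found in polynomial time.*

*Proof.* A *block* is a pair $(S,D)$ with $S\in\mathbf S$ and $D$ a component of $V\setminus S$. By induction on $|D|$, call it *satisfied* if some $X\in\mathbf S$ has
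$$N(D)\subseteq X\subseteq S\cup D,\qquad X\cap D\ne\emptyset, \tag{1}$$
and $(X,D')$ is satisfied for every component $D'$ of $D\setminus X$. These pairs are blocks because $N(D)\subseteq X$.

We claim that a CTD exists if and only if, for some $S\in\mathbf S$, all blocks $(S,D)$ are satisfied. Given such an $S$, take it as the root bag and unfold the recursion. The resulting tree satisfies (R1) and (R2). It has at most $|V|+1$ nodes, because the sets $X\cap D$ at its non-root nodes are non-empty and pairwise disjoint.

Conversely, take a CTD with fewest nodes, with regions $R=W$. Suppose that a child $c$ of $u$ has $B(c)\cap R(c)=\emptyset$. Then $B(c)\subseteq B(u)$, and $c$ has a single child, with the same region. Deleting $c$ and attaching this child to $u$ preserves (R1) and (R2), contrary to minimality. Hence, by induction from the leaves, each block $(B(u),R(c))$ is satisfied with $X=B(c)$. This proves the claim.

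There are at most $|\mathbf S||V|$ blocks, so processing them by increasing $|D|$ takes polynomial time. An alternating machine can store a block as a pointer to $S$ and a vertex of $D$. It guesses $X$, checks (1), and branches universally over the components of $D\setminus X$, each named by its least vertex. By [14] this takes logarithmic space. An accepting computation tree has polynomial size, since it follows a tree with at most $|V|+1$ nodes. ∎

## 4 Soft Hypertree Width

We state the definition from [13] for an arbitrary family $F$, so that it can be reused in the next section.

**Definition 2.** For $F\subseteq 2^V$ and $k\ge1$, the family $\mathsf{Soft}_k(F)$ consists of all sets
$$\big(\textstyle\bigcup\lambda_1\big)\cap N[D],$$
where $\lambda_1\subseteq F$ and $\lambda_2\subseteq E$ have at most $k$ elements each, and $D$ is a component of $V\setminus\bigcup\lambda_2$. The *soft hypertree width* $shw(H)$ is the least $k$ such that there is a CTD for $\mathsf{Soft}_k(E)$.

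The family $\mathsf{Soft}_k(F)$ grows with $k$ and with $F$. Taking $\lambda_2=\emptyset$ gives the following observation, which includes the case of the empty union.

> **(U)** A union of at most $k$ members of $F$ that lies within one component of $V$ belongs to $\mathsf{Soft}_k(F)$.

**Theorem 5.** *For fixed $k$, deciding $shw(H)\le k$ is in LogCFL, and a witnessing CTD, if one exists, can be found in polynomial time.*

*Proof.* A member of $\mathsf{Soft}_k(F)$ is specified by at most $2k$ pointers and a vertex of $D$. By [14], we can therefore list $\mathsf{Soft}_k(F)$ in logarithmic space from $H$ and a list of $F$, possibly with repetitions. Take $F=E$ and apply Lemma 4. ∎

**Theorem 6.** *Every hypergraph satisfies $ghw(H)\le shw(H)\le hw(H)$.*

*Proof.* Every member of $\mathsf{Soft}_k(E)$ is covered by at most $k$ edges, which gives the first inequality.

For the second, apply Lemma 3 to an HD of width $k$ with empty root bag. The empty bag is a candidate by (U). Consider any other bag $B(c)\cap N[D]$, and let $u$ be the parent of $c$. We have $N[D]\subseteq B(T_c)\subseteq B(T_u)$. The special condition at $c$ gives
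$$B(c)\cap N[D]=\big(\textstyle\bigcup\lambda(c)\big)\cap N[D].$$
Since $D$ misses $B(u)$, the special condition at $u$ shows that $D$ misses $\bigcup\lambda(u)$. Also, $N(D)\subseteq B(u)\subseteq\bigcup\lambda(u)$ by (W1). So $D$ is a component of $V\setminus\bigcup\lambda(u)$, and the bag is in $\mathsf{Soft}_k(E)$. ∎

We now separate $shw$ from $hw$. The underlying idea is Adler's [1]: a common core must be covered either by all its rows or by all its columns, and each choice brings unwanted vertices into the bag. Using the neighbourhood of a single vertex as a candidate bag is an idea from the proof of [13, Theorem 9]. Cohen, Jeavons and Gyssens [6] gave a linear gap between $hw$ and spread-cut width. The dependence of HDs on their root, which the example exploits, is also studied in [12].

**Theorem 7.** *For every $n\ge1$ there is a hypergraph $H_n$ with $shw(H_n)\le3n+1$ and $hw(H_n)\ge4n$.*

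*Proof.* Take disjoint sets $A_1,A_2$ of size $2n$ and $X_1,X_2$ of size $n$. Put
$$P_j=A_j\cup X_j,\qquad Z=P_1\times P_2\times\{1,\dots,8n\},\qquad V=Z\cup P_1\cup P_2 .$$
For $j\in\{1,2\}$ and $x\in X_j$, let $K_x=Z\cup A_{3-j}\cup\{x\}$. There are two kinds of edges:

- for each $j$ and each $p\in P_j$, the *line* $e_p$, consisting of $p$ and all members of $Z$ with $j$-th coordinate $p$;
- all two-element subsets of each $K_x$.

Let $L_j=\{e_p:p\in P_j\}$, so that $|L_j|=3n$ and $\bigcup L_j=Z\cup P_j$. Each $K_x$ is a clique, every edge lies in some $K_x$, and $N[\{x\}]=K_x$. The construction is symmetric in the indices 1 and 2.

*Upper bound.* Fix $x_1\in X_1$ and $x_2\in X_2$. Take $K_{x_1}$ as the root bag and $K_{x_2}$ as a child. Attach every other $K_x$ with $x\in X_j$ as a leaf below $K_{x_j}$. This is a TD. Its non-root sets $W(c)$ are singletons and the connected set $A_1\cup X_2$, so it is in CompNF.

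For $x\in X_j$, the set $\{x\}$ is a component of $V\setminus\bigcup L_{3-j}$, and $L_{3-j}\cup\{e_x\}$ covers $N[\{x\}]=K_x$. Hence $K_x\in\mathsf{Soft}_{3n+1}(E)$.

*Lower bound.* Suppose that there is an HD of width less than $4n$. Any $\lambda$-label covering $Z$ contains $L_1$ or $L_2$. Otherwise it omits lines $e_p\in L_1$ and $e_q\in L_2$, and the $8n$ vertices $(p,q,\cdot)$ require $4n$ two-element edges.

The nodes whose bags contain the clique $Z$ form a non-empty subtree. Let $u$ be its top node. By symmetry, we may assume $L_1\subseteq\lambda(u)$. Likewise, let $w$ be the top node whose bag contains $Z\cup A_2$. Then $w\in T_u$.

For $x\in X_1$, the clique $K_x\supseteq Z\cup A_2$ lies in a bag of $T_w$. Since $x\in\bigcup\lambda(u)$, the special condition gives $x\in B(u)$, and connectedness gives $x\in B(w)$. Thus
$$B(w)\supseteq Z\cup A_2\cup X_1 .$$
If $L_1\subseteq\lambda(w)$, then covering $A_2$ takes $n$ further edges, as no edge has more than two vertices in $A_2$. If $L_2\subseteq\lambda(w)$, then covering $X_1$ takes $n$ further edges, as no edge has two vertices in $X_1$. In both cases $|\lambda(w)|\ge4n$, a contradiction. ∎

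## 5 Iterated Soft Hypertree Width

**Definition 3** ([13]). For a hypergraph $H$ and $k\ge1$, put $E^{(0)}=E$ and
$$\mathsf{Soft}^i_{H,k}=\mathsf{Soft}_k(E^{(i)}),\qquad E^{(i+1)}=\{a\cap S: a\in E^{(i)},\ S\in\mathsf{Soft}^i_{H,k}\}.$$
Let $\mathsf{Soft}^\infty_{H,k}=\bigcup_{i\ge0}\mathsf{Soft}^i_{H,k}$. For $0\le i\le\infty$, the width $shw^i(H)$ is the least $k$ such that there is a CTD for $\mathsf{Soft}^i_{H,k}$.

By induction, these families grow with $k$, and every member of $E^{(i)}$ is a subset of an edge. In particular, $ghw(H)\le shw^i(H)$ for all $i\le\infty$.

**Lemma 8.** *Let $a,b\in E^{(i)}$. Then $a\cap b\in E^{(i+1)}$. If $k\ge2$ and $a,b$ are subsets of a common edge, then also $a\cup b\in E^{(i+1)}$.*

*Proof.* By (U), $b\in\mathsf{Soft}^i_{H,k}$, which gives the first claim. Taking $a=b$ shows that $E^{(i)}\subseteq E^{(i+1)}$ for all $i$.

Now let $k\ge2$ and $a,b\subseteq e\in E$. Then $a\cup b\in\mathsf{Soft}^i_{H,k}$ by (U), and $e\in E^{(i)}$. So $a\cup b=e\cap(a\cup b)\in E^{(i+1)}$. ∎

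Since the families $E^{(i)}$ increase with $i$, so do the families $\mathsf{Soft}^i_{H,k}$. Hence $shw^\infty(H)\le shw^{i+1}(H)\le shw^i(H)$.

**Theorem 9.** *For fixed integers $i\ge0$ and $k\ge1$, deciding $shw^i(H)\le k$ is in LogCFL, and a witnessing CTD, if one exists, can be found in polynomial time.*

*Proof.* As in Theorem 5, each step of Definition 3 is computable in logarithmic space. So is a fixed number of steps. Apply Lemma 4 to the resulting list. ∎

We turn to the limit. Unions of intersections of edges also underlie the subedge constructions of [8, 10], where they are read off from paths in a decomposition. We instead view them as the open sets of a finite topology, described in the standard way by minimal neighbourhoods [3].

For $v\in V$, let $\langle v\rangle$ be the intersection of all edges containing $v$. Call $X\subseteq V$ *open* if $\langle v\rangle\subseteq X$ for all $v\in X$. Edges are open, and so are unions and intersections of open sets. The *interior* of $X$ is
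$$X^\circ=\{v\in V:\langle v\rangle\subseteq X\}.$$
It is a subset of $X$. It is open because $w\in\langle v\rangle$ implies $\langle w\rangle\subseteq\langle v\rangle$.

**Lemma 10.** *Replacing every bag of a TD by its interior gives a TD.*

*Proof.* An edge contained in $B(u)$ is open, so it is contained in $B(u)^\circ$. For a vertex $v$, the set
$$\{u:v\in B(u)^\circ\}=\bigcap_{w\in\langle v\rangle}\{u:w\in B(u)\}$$
is an intersection of subtrees, and hence connected. It is non-empty because $v$ lies in an edge. ∎

From now on, let $r$ be an upper bound on the size of the edges, and put $\ell=\lceil\log_2r\rceil$.

**Lemma 11.** *For $k\ge2$ and $i\ge2\ell$, the family $\mathsf{Soft}^i_{H,k}$ consists precisely of the open sets that lie within one component of $V$ and are covered by at most $k$ edges.*

*Proof.* Every candidate bag is built from edges by unions and intersections, so it is open. It lies in a connected set $N[D]$ and is covered by at most $k$ edges.

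For the converse, let $v\in V$. Choose an edge $e\ni v$ and, for each $w\in e\setminus\langle v\rangle$, an edge that contains $v$ but not $w$. This expresses $\langle v\rangle$ as an intersection of at most $r\le2^\ell$ edges. Intersecting them in pairs, Lemma 8 gives $\langle v\rangle\in E^{(\ell)}$.

A non-empty open subset $Y$ of an edge is the union of the at most $r$ sets $\langle v\rangle$ with $v\in Y$. Taking unions in pairs, Lemma 8 gives $Y\in E^{(2\ell)}\subseteq E^{(i)}$.

Finally, an open set covered by at most $k$ edges is the union of its non-empty intersections with these edges, and each of these is such a set $Y$. Now apply (U). ∎

**Theorem 12.** *If $2\ell\le i\le\infty$, then $shw^i(H)=ghw(H)$.*

*Proof.* Let $k=ghw(H)$. It remains to show that $shw^i(H)\le k$.

Suppose first that $k\ge2$, and take a GHD of width $k$ with empty root bag. Replace each bag by its interior (Lemma 10), and then apply Lemma 3. Every non-empty bag of the resulting CompNF TD has the form
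$$B(c)^\circ\cap N[D]$$
with $D$ connected. This set is open, lies within one component of $V$, and is covered by $\lambda(c)$. By Lemma 11, we have a CTD for $\mathsf{Soft}^i_{H,k}$.

For $k=1$, take a GHD of width 1 with fewest nodes. Let $\lambda(u)=\{e\}$ and $e\subseteq B(w)$. If $w\ne u$, then $B(u)$ is contained in the bag of the neighbour of $u$ towards $w$, and we could contract $u$ into that neighbour. So $B(u)=\bigcup\lambda(u)$ at every node, and the special condition holds. By Theorem 6, $shw^i(H)\le hw(H)=1$. ∎

Theorems 6 and 12, with the monotonicity noted after Lemma 8, prove Theorem 1(a). Theorem 9 is part (b) and Theorem 7 is part (c). In particular, $shw^i(H_{n+1})+n\le hw(H_{n+1})$ for all $i\ge0$ and $n\ge1$.

**Remark.** Parts (a) and (c) also hold if CompNF is dropped from the definition of a CTD. All decompositions that we construct are in CompNF, while monotonicity and the bound $ghw\le shw^i$ use only the lists of bags.

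## 6 Conclusion

The soft hierarchy converges to $ghw$ for two reasons. Every GHD can be shrunk to one with open bags, and for $k\ge2$ the iteration generates all non-empty open subsets of edges in logarithmically many rounds. The latter also responds to the suggestion in [13] to bound the number of rounds by a structural parameter.

The hypergraphs $H_n$ show that the supremum of $hw/shw$ is at least $4/3$. From above, $hw\le3\,ghw+1$ [2] gives $hw\le 3\,shw+1$. We have not determined the best constant.
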